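\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{lemma*}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{proposition*}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\adot}[1]{\langle #1\rangle}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\thetas}{\theta_\star}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Contexts are Noise: A Short Proof of the Reduction from\\ Stochastic Contextual Bandits to Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
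\maketitle

\begin{abstract}
We study linear bandits whose action set is drawn afresh in every round from an unknown distribution. Hanna, Yang and Fragouli showed that this problem reduces to a sequence of slightly misspecified linear bandits with fixed action sets. We prove their theorem, for their algorithm and with explicit constants, in three short paragraphs. The proof looks only at the table of rewards that the greedy policies would earn on the successive contexts. The rows of this table are i.i.d., and the three claims of the theorem are Hoeffding's inequality for an entry, a column and a path. We then remove the need for a theory of misspecified bandits. If Gaussian noise is added to the rewards, a change of measure shows that any algorithm with a high-probability guarantee for exactly linear rewards can be used in the reduction. As a consequence, the $O(d\sqrt{T\log T})$ high-probability regret bound for stochastic contexts follows directly from the classical bound for a fixed action set.
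\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\begin{tabular}{|p{3.2cm}|p{6.2cm}|p{5.4cm}|}
\hline
Step & Proof in \cite{hanna} & This paper\\
\hline\hline
Comparing regrets & known-distribution theorem, auxiliary instance, two martingales & one martingale, formed from the regret itself\\
\hline
Cost of the net $\Theta'$ & optimality identity for $g$, then a chain of six steps & one inequality on a single context\\
\hline
Misspecification & union bound over $\Theta'\times\Theta'$, then a second net argument & union bound over $\Theta'$\\
\hline\hline
Base algorithm for the regret bound & modified and analyzed for misspecified rewards & unmodified, analyzed for linear rewards only\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs. Here $g(\theta)$ is the mean greedy action for the parameter $\theta$, and $\Theta'$ is a finite net of the parameter set. The first three rows concern the reduction theorem, and the last row concerns its use.}\label{table:compare}
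\end{table}

In a linear bandit, a learner repeatedly picks a vector $a_t$ from a fixed subset of $\bbR^d$ and earns $\adot{a_t,\thetas}$ plus noise, where $\thetas$ is unknown. In a contextual linear bandit, the set $\calA_t$ of available vectors changes in each of the $T$ rounds. A clinic that chooses among treatments faces the second problem, since the features of a treatment depend on the patient. The difference matters for algorithm design. With a fixed set one can plan an experiment in advance and discard bad actions for good, and neither operation has an obvious meaning when no action is offered twice.

Hanna, Yang and Fragouli \cite{hanna} discovered that the difference largely disappears when the sets $\calA_t$ are i.i.d. They let a fixed-action algorithm choose among greedy policies, and they describe each policy by its average action on past contexts. The purpose of this paper is to prove their result with as little machinery as possible.

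\subsection{Our Results}

\subsubsection*{The Reduction}
Our first result is a shorter proof of the main theorem of \cite{hanna} (Theorem~2 there). The second shows that the misspecification in that theorem requires no attention from the base algorithm. Precise versions appear as Theorems~\ref{thm:main} and~\ref{thm:exact}.

\begin{theorem*}[Informal Statement of Theorem~\ref{thm:main}, due to \cite{hanna}]
Split the horizon into epochs. In an epoch that starts after $n$ rounds, a contextual instance with unknown context distribution can be presented as a fixed-action linear bandit with misspecification $\tilde O(1/\sqrt n)$. Whatever algorithm plays these bandits, its total regret is within $\tilde O(\sqrt T)$ of the contextual regret.
\end{theorem*}

\begin{theorem*}[Informal Statement of Theorem~\ref{thm:exact}]
With doubling epochs, the base algorithm needs a high-probability guarantee only for exactly linear rewards. It suffices to lower its failure probability and to add Gaussian noise to what it observes.
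\end{theorem*}

\subsubsection*{Implications and Related Work}
Table~\ref{table:compare} lists what is saved. We now place each result next to the closest earlier work.

\medskip
\noindent{\bf $\bullet$ The Reduction Theorems.} There are three reductions in \cite{hanna}: for unknown distributions, for known distributions and for product contexts.\\
\underline{\bf Our Contribution [Theorems~\ref{thm:main}--\ref{thm:product}].} We prove the first directly and read off the other two. The only outside result we use is the Hoeffding--Azuma inequality.\\
\underline{\bf Related Work.} The statements and algorithms belong to \cite{hanna}, as does the use of a net and of Hoeffding--Azuma. What we remove is the intermediate structure listed in Table~\ref{table:compare}. Working with the scalar rewards of a finite policy class is customary for general contextual bandits \cite{dudik}. Later versions of the reduction treat other models and use further tools. The work in \cite{vanerven} allows adversarial losses and controls the misspecification through Rademacher complexity and the Natarajan dimension. The work in \cite{markov} allows Markovian contexts by delaying the feedback.

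\medskip
\noindent{\bf $\bullet$ Removing the Misspecification.} When the distribution is unknown, the reductions in \cite{hanna,vanerven,markov} all call a base algorithm built to tolerate misspecification.\\
\underline{\bf Our Contribution [Lemma~\ref{lem:noise}, Theorem~\ref{thm:exact}].} For stochastic rewards, we derive tolerance to a known level of misspecification from a high-probability regret bound, without opening the algorithm.\\
\underline{\bf Related Work.} In \cite{lsw}, such tolerance is proved for phased elimination by following the bias through the least-squares estimator. Our tool is the standard transfer of probabilities through R\'enyi divergence, familiar from the Gaussian mechanism in differential privacy \cite{mironov}. The principle that a private algorithm with very small failure probability is robust appears in \cite{gh}. We are not aware of an earlier use of this argument for the present reduction.

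\medskip
\noindent{\bf $\bullet$ Regret Bounds.} The best-known consequence of \cite{hanna} is an $O(d\sqrt{T\log T})$ bound that holds with high probability.\\
\underline{\bf Our Contribution [Corollary~\ref{cor:regret}].} We give a self-contained derivation of this bound and of its sparse version. The rates are not new.\\
\underline{\bf Related Work.} Optimism gives $O(d\sqrt T\log T)$ for arbitrary contexts \cite{abbasi}, and regression oracles offer another route to changing action sets \cite{zhu}. Those works analyze particular algorithms and do not reduce the problem to a fixed action set.

\subsection{Technical Overview}
The analysis in \cite{hanna} is organized around the vector-valued map $g$. It establishes an optimality property of $g$, introduces the ideal bandit with features $g(\theta)$, and shows that the empirical features approximate $g$ in every direction of the parameter set. The theorem, however, involves these vectors only through their inner products with the one fixed vector $\thetas$. The learner does not know $\thetas$, but the proof may use it.

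We therefore project on $\thetas$ at the outset. This leaves a table of numbers $Y_t(\theta)$, the noiseless reward of the greedy policy for $\theta$ on context $t$. The learner selects a column before each row is drawn. The deviation of the selected entry from its mean is extra noise. The deviation of a column average is the misspecification. The deviation of the losses along the learner's path is the difference between the two regrets, up to the cost of the net. We bound that cost on each context separately, so no property of $g$ is needed.

For the second result, note that a bias of size $\eps$ is hard to detect behind unit Gaussian noise. Over $n$ rounds, the likelihood ratio between the biased and unbiased experiments has second moment at most $e^{n\eps^2}$. In the reduction $n\eps^2$ is of order $\log|\Theta'|$, and the usual regret bounds for $|\Theta'|$ arms already contain this logarithm.

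\subsection{Paper Organization}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:reduction} contains the complete proofs of the three reduction theorems. Section~\ref{sec:implications} removes the misspecification and derives the regret bounds. The appendices serve only Section~\ref{sec:implications}.

\section{Notation and Models}\label{sec:setup}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_W^2=x^\top Wx$, and $[n]=\{1,\dots,n\}$. A variable $X$ is $\sigma$-subgaussian given $\calG$ if $\bbE[e^{\lambda X}|\calG]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. This forces $\bbE[X|\calG]=0$.

\medskip\noindent\textbf{Contextual Linear Bandits.} The contexts $\calA_1,\dots,\calA_T$ are subsets of the unit ball of $\bbR^d$, each drawn from $\calD$ independently of the past. The unknown parameter $\thetas$ lies in a known subset $\Theta$ of the unit ball. Having seen $\calA_t$, the learner plays $a_t\in\calA_t$ and receives $r_t=\adot{a_t,\thetas}+\eta_t$, where $\eta_t$ is $1$-subgaussian given everything that precedes it. The regret is
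\[
R_T=\sum_{t=1}^T\Big(\max_{a\in\calA_t}\adot{a,\thetas}-\adot{a_t,\thetas}\Big).
\]
The greedy policy for $\theta$ is $\pi_\theta(\calA)\in\arg\max_{a\in\calA}\adot{a,\theta}$, with ties broken by any fixed measurable rule. Its mean action is $g(\theta)=\bbE_{\calA\sim\calD}[\pi_\theta(\calA)]$. We fix a set $\Theta'\subseteq\Theta$ of finite size $N$ such that each point of $\Theta$ is within distance $1/T$ of $\Theta'$.

\medskip\noindent\textbf{Misspecified Linear Bandits.} A fixed-action instance has a set of arms, a known feature $x(u)$ and an unknown mean $\mu(u)$ for each arm $u$, and an unknown parameter $\thetas$. Distinct arms may share a feature. Pulling $u_t$ returns $\mu(u_t)$ plus noise that is subgaussian given the past and $u_t$. The regret is $\sum_t(\max_u\mu(u)-\mu(u_t))$, and the misspecification is $\sup_u|\mu(u)-\adot{x(u),\thetas}|$. We call the instance \emph{exact} if its misspecification is zero.

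\medskip\noindent\textbf{Concentration.} We use the Hoeffding--Azuma inequality \cite{hoeffding,azuma} in the following form. Let $(\calG_t)$ be a filtration, let $X_t$ be $\calG_{t+1}$-measurable with values in a fixed interval of length $2$, and put $D_t=X_t-\bbE[X_t|\calG_t]$. Then for all real $\lambda$ and all $z>0$,
\begin{equation}\label{eq:hoeffding}
\bbE[e^{\lambda D_t}|\calG_t]\le e^{\lambda^2/2}
\qquad\text{and}\qquad
\bbP\Big[\Big|\sum_{t=1}^nD_t\Big|>z\Big]\le2e^{-z^2/(2n)}.
\end{equation}

\section{From Stochastic Contexts to Fixed Action Sets}\label{sec:reduction}

\subsection{Reduction when the Distribution is Unknown}
Algorithm~\ref{alg:main} is the reduction of \cite{hanna}. Epoch $m$ has length $T_m=t^{(m+1)}-t^{(m)}$. Let $L_m$ be the instance with arms $\theta\in\Theta'$, features $g^{(m)}(\theta)$, parameter $\thetas$ and means $\mu(\theta)=\adot{g(\theta),\thetas}$. Let $R(L_m)$ be the regret on $L_m$ of the arms $\theta_t$ chosen during epoch $m$.

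\begin{algorithm}[ht]
\caption{The reduction of Hanna, Yang and Fragouli}\label{alg:main}
\begin{algorithmic}[1]
\State Input: $\delta\in(0,1)$, times $0=t^{(1)}<\dots<t^{(M+1)}=T$, and base algorithms $\Lambda_\eps$.
\State Set $g^{(1)}=0$ and $\eps_1=1$.
\For{$m=1,\dots,M$}
\State Start $\Lambda_{\eps_m}$ on the arms $\Theta'$ with features $g^{(m)}$.
\For{$t=t^{(m)}+1,\dots,t^{(m+1)}$}
\State Get an arm $\theta_t$ from $\Lambda_{\eps_m}$, observe $\calA_t$, play $a_t=\pi_{\theta_t}(\calA_t)$, and pass $r_t$ to $\Lambda_{\eps_m}$.
\EndFor
\State With $n=t^{(m+1)}$, set $g^{(m+1)}(\theta)=\frac1n\sum_{t=1}^n\pi_\theta(\calA_t)$ and $\eps_{m+1}=2\sqrt{\log(MN/\delta)/n}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every contextual instance, every choice of epochs and all base algorithms $\Lambda_\eps$, Algorithm~\ref{alg:main} has the following properties.
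\begin{itemize}
\item[(a)] Given the history before epoch $m$, the rewards in that epoch are those of pulling the arms $\theta_t$ in $L_m$, with $\sqrt2$-subgaussian noise.
\item[(b)] For each $m$, the misspecification of $L_m$ is at most $\eps_m$ with probability at least $1-2\delta/M$.
\item[(c)] With probability at least $1-\delta$,
\[
\Big|R_T-\sum_{m=1}^MR(L_m)\Big|\le\sqrt{2T\log(2/\delta)}+2.
\]
For $\delta\le1/2$, the right side is at most $5\sqrt{T\log(1/\delta)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $Y_t(\theta)=\adot{\pi_\theta(\calA_t),\thetas}\in[-1,1]$, which has mean $\mu(\theta)$. Let $\calG_t$ contain everything that happens before $\calA_t$ is revealed, including the choice of $\theta_t$. Since $\calA_t$ is independent of $\calG_t$, we have $\bbE[Y_t(\theta_t)|\calG_t]=\mu(\theta_t)$.

\smallskip
\emph{(a) An entry.} The features $g^{(m)}$ are determined before epoch $m$, and
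\[
r_t-\mu(\theta_t)=\eta_t+\big(Y_t(\theta_t)-\mu(\theta_t)\big).
\]
Average first over $\eta_t$, and then over $\calA_t$ using \eqref{eq:hoeffding}. This gives $\bbE[e^{\lambda(r_t-\mu(\theta_t))}|\calG_t]\le e^{\lambda^2/2}e^{\lambda^2/2}$.

\smallskip
\emph{(b) A column.} For $m=1$ the claim is $|\mu|\le1$. For $m\ge2$ and $n=t^{(m)}$, the number $\adot{g^{(m)}(\theta),\thetas}$ is the average of $Y_1(\theta),\dots,Y_n(\theta)$. By \eqref{eq:hoeffding}, the probability that one of these $N$ averages misses its mean $\mu(\theta)$ by more than $\eps_m$ is at most
\[
2Ne^{-n\eps_m^2/2}=2N\big(\delta/(MN)\big)^2\le2\delta/M.
\]

\emph{(c) A path.} Put $\ell_t(\theta)=\max_{a\in\calA_t}\adot{a,\thetas}-Y_t(\theta)\in[0,2]$ and $\kappa=\min_{\theta\in\Theta'}\bbE[\ell_1(\theta)]\ge0$. Then $R_T=\sum_t\ell_t(\theta_t)$ and $\bbE[\ell_t(\theta_t)|\calG_t]=\kappa+\max_{\Theta'}\mu-\mu(\theta_t)$. By \eqref{eq:hoeffding}, with probability at least $1-\delta$,
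\begin{equation}\label{eq:path}
\Big|R_T-\sum_mR(L_m)-T\kappa\Big|\le\sqrt{2T\log(2/\delta)}.
\end{equation}
Since $\pi_\theta$ is greedy for $\theta$, every $a\in\calA_t$ satisfies
\begin{equation}\label{eq:greedy}
\adot{a-\pi_\theta(\calA_t),\thetas}\le\adot{a-\pi_\theta(\calA_t),\thetas-\theta}\le2\|\thetas-\theta\|.
\end{equation}
Taking the point $\theta\in\Theta'$ nearest to $\thetas$ gives $T\kappa\le2$.
\end{proof}

\paragraph{Comparison with the original statement.} Parts (a)--(c) are the three claims of \cite[Theorem~2]{hanna}, with the same $\eps_m$. The subgaussian constant obtained there is $2$. Three boundary cases deserve a comment.
\begin{itemize}
\item The first features are chosen at random in \cite{hanna}. We take $g^{(1)}=0$ so that $\eps_1=1$ is valid. Any other choice in the unit ball works with $\eps_1=2$.
\item A bound of the form $c\sqrt{T\log(1/\delta)}$ requires $\delta$ to stay away from $1$. Indeed, for a deterministic context the left side of (c) is the constant $T\kappa$, which can be positive.
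\item If maxima over contexts are not attained, replace them by suprema and let $\pi_\theta$ be greedy up to an error $\gamma$. This adds $\gamma$ to the bounds in \eqref{eq:greedy} and $\gamma T$ to the bound in (c).
\end{itemize}

\subsection{Reduction when the Distribution is Known}
The proofs of (a) and \eqref{eq:path} use neither the finiteness of $\Theta'$ nor the form of the features. They apply to any family of policies that has a best member, and $\kappa=0$ if some member is optimal on every context. This observation gives Theorems~1 and~3 of \cite{hanna}.

\begin{theorem}\label{thm:known}
Run any algorithm for $T$ rounds on the arms $\Theta$ with features $g$, and play $\pi_{\theta_t}(\calA_t)$ when it selects $\theta_t$. Its rewards come from an exact instance $L$ with parameter $\thetas$ and $\sqrt2$-subgaussian noise. Moreover, $|R_T-R(L)|\le\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta$.
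\end{theorem}
\begin{proof}
The means are $\adot{g(\theta),\thetas}$, and $\kappa=0$ because $\thetas\in\Theta$. Apply (a) and \eqref{eq:path}.
\end{proof}

\subsection{Reduction for Product Contexts}
Suppose that $\calD$ is unknown and $\calA_t=\prod_{i=1}^d\calA_t^{(i)}$ with $\calA_t^{(i)}\subseteq\bbR$. For $u\in\{\pm1\}^d$, the policy $\pi_u$ takes the largest element of $\calA_t^{(i)}$ if $u_i=1$ and the smallest otherwise. Give the arm $u$ the feature $x(u)=(\mathbf 1\{u_i=1\},\mathbf 1\{u_i=-1\})_{i\in[d]}\in\{0,1\}^{2d}$.

\begin{theorem}\label{thm:product}
With these arms, features and policies, the conclusions of Theorem~\ref{thm:known} hold for a parameter $\thetas'\in\bbR^{2d}$ with $\|\thetas'\|\le\sqrt2$.
\end{theorem}
\begin{proof}
The mean reward of $\pi_u$ is $\adot{x(u),\thetas'}$, where
\[
\thetas'=\Big((\thetas)_i\,\bbE[\max\calA_1^{(i)}],\ (\thetas)_i\,\bbE[\min\calA_1^{(i)}]\Big)_{i\in[d]}.
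\]
The expectations lie in $[-1,1]$, so $\|\thetas'\|^2\le2$. The sign pattern of $\thetas$ gives a policy that is optimal on every context, so $\kappa=0$. Apply (a) and \eqref{eq:path}.
\end{proof}

\section{Implications}\label{sec:implications}

\subsection{Removing the Misspecification}
Let $\Lambda$ be a fixed-action algorithm that takes a horizon $n$ and a failure probability $p\in(0,1)$ as inputs. We say that $\Lambda$ has \emph{guarantee} $B$ if its regret exceeds $B(n,p)$ with probability at most $p$ on every \emph{exact} instance with $N$ arms, features and parameter in the unit ball, and $\sqrt3$-subgaussian noise. Let $\widetilde\Lambda$ be the algorithm that runs $\Lambda$ and adds a fresh standard Gaussian to each reward before showing it to $\Lambda$.

\begin{lemma}\label{lem:noise}
Let $\Lambda$ have guarantee $B$. Consider an instance with $N$ arms, features and parameter in the unit ball, $\sqrt2$-subgaussian noise and misspecification at most $\eps$. With inputs $(n,p)$, the regret of $\widetilde\Lambda$ exceeds $B(n,p)+2n\eps$ with probability at most $\sqrt{p\,e^{n\eps^2}}$.
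\end{lemma}

\noindent{\em Proof Outline.} Imagine that the mean of each added Gaussian is shifted so as to cancel the bias of the arm just pulled. Then $\Lambda$ faces an exact instance and fails with probability at most $p$. The likelihood ratio of the real experiment to the imagined one has second moment at most $e^{n\eps^2}$, and Cauchy--Schwarz transfers the bound. Appendix~\ref{app:noise} has the details.\hfill$\square$

\begin{theorem}\label{thm:exact}
Let $\Lambda$ have guarantee $B$, and let $\delta\le1/2$. Run Algorithm~\ref{alg:main} with $M=\lceil\log_2T\rceil+1$ and $t^{(m+1)}=\min(2^{m-1},T)$ for $m\in[M]$. In epoch $m$, use $\widetilde\Lambda$ with horizon $T_m$ and $p=(\delta/(MN))^6$. Then, with probability at least $1-4\delta$,
\[
R_T\le\sum_{m=1}^MB(T_m,p)+25\sqrt{T\log(MN/\delta)}.
\]
\end{theorem}
\begin{proof}
We have $T_1=1$ and $T_m\le t^{(m)}=2^{m-2}<T$ for $2\le m\le M$. Hence
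\begin{equation}\label{eq:doubling}
T_m\eps_m^2\le4\log(MN/\delta)\qquad\text{and}\qquad\sum_m\sqrt{T_m}\le5\sqrt T.
\end{equation}
Condition on a history before epoch $m$ for which $L_m$ has misspecification at most $\eps_m$. By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:noise}, the bound
\[
R(L_m)\le B(T_m,p)+4\sqrt{T_m\log(MN/\delta)}
\]
fails with probability at most $\sqrt{p\,(MN/\delta)^4}\le\delta/M$. By Theorem~\ref{thm:main}(b), it therefore holds for all $m$ with probability at least $1-3\delta$. Sum over $m$ using \eqref{eq:doubling}, and apply Theorem~\ref{thm:main}(c).
\end{proof}

\subsection{Regret Bounds for Contextual Linear Bandits}
It remains to insert the classical guarantee of phased elimination for exact instances \cite[Chapter~22]{book}. Appendix~\ref{app:pe} proves the following form of it.

\begin{proposition}\label{prop:pe}
There is an algorithm with guarantee $B(n,p)=170\sqrt{dn\log(2Nn/p)}$.
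\end{proposition}

\begin{corollary}\label{cor:regret}
With this base algorithm in Theorem~\ref{thm:exact}, $R_T=O(\sqrt{dT\log(TN/\delta)})$ with probability at least $1-4\delta$. In particular, for $T\ge2$ and a suitable net, $R_T=O(d\sqrt{T\log T})$ with probability at least $1-1/T$. If all vectors in $\Theta$ are $s$-sparse, the latter bound improves to $O(\sqrt{dsT\log T})$.
\end{corollary}
\begin{proof}
Since $M\le T$, we have $\log(2NT_m/p)\le7\log(TN/\delta)$. Theorem~\ref{thm:exact} and \eqref{eq:doubling} give the first claim. For the second, take $\delta=1/(4T)$ and let $\Theta'$ be a maximal $1/T$-separated subset of $\Theta$. Comparing volumes gives $N\le(3T)^d$. In the sparse case, do this within each of the at most $d^s$ coordinate subspaces of dimension $s$, so that $N\le(3dT)^s$. This suffices if $d\le T$, and otherwise $R_T\le2T\le2\sqrt{dT}$.
\end{proof}

\section{Conclusions}
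After projection on the true parameter, the reduction of Hanna, Yang and Fragouli is a statement about a bounded table with i.i.d.\ rows. It follows from one concentration inequality and the definition of a greedy action. The misspecification it creates is small enough to be hidden by added noise, so ordinary linear bandit algorithms suffice even when the context distribution is unknown. We have not revisited the applications in \cite{hanna} to batches, nonlinear rewards and corruption, which involve further properties of their base algorithms.

\newpage
\appendix
\begin{center}{\bf\Large Appendices}\end{center}

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\begin{lemma*}[Restatement of Lemma~\ref{lem:noise}]
Let $\Lambda$ have guarantee $B$. Consider an instance with $N$ arms, features and parameter in the unit ball, $\sqrt2$-subgaussian noise and misspecification at most $\eps$. With inputs $(n,p)$, the regret of $\widetilde\Lambda$ exceeds $B(n,p)+2n\eps$ with probability at most $\sqrt{p\,e^{n\eps^2}}$.
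\end{lemma*}

\begin{proof}
In round $t$, let $u_t$ be the arm, $r_t$ the reward and $y_t$ the value shown to $\Lambda$. Put $b_t=\mu(u_t)-\adot{x(u_t),\thetas}$, so that $|b_t|\le\eps$. Let $P$ be the law of the sequence $u_1,r_1,y_1,\dots,u_n,r_n,y_n$. Define $Q$ by keeping the conditional laws of each $u_t$ and $r_t$ given the preceding variables, and changing that of $y_t$ from $\mathcal N(r_t,1)$ to $\mathcal N(r_t-b_t,1)$.

Under $Q$, the variable $z_t=y_t-r_t+b_t$ is standard Gaussian given the variables preceding $y_t$, and
\[
y_t=\adot{x(u_t),\thetas}+\big(r_t-\mu(u_t)\big)+z_t.
\]
Thus $\Lambda$ faces an exact instance with $\sqrt3$-subgaussian noise. Let $E$ be the event
\[
\sum_{t=1}^n\max_u\adot{x(u)-x(u_t),\thetas}>B(n,p).
\]
The guarantee gives $Q(E)\le p$. Dividing the Gaussian densities gives
\[
\frac{dP}{dQ}=\prod_{t=1}^ne^{b_tz_t-b_t^2/2}.
\]
Under $Q$, the square of the $t$-th factor has conditional mean $e^{b_t^2}\le e^{\eps^2}$. By Cauchy--Schwarz,
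\[
P(E)\le\sqrt{Q(E)\,\bbE_Q[(dP/dQ)^2]}\le\sqrt{p\,e^{n\eps^2}}.
\]
Outside $E$ the regret is at most $B(n,p)+2n\eps$, since each mean is within $\eps$ of its linear value.
\end{proof}

\section{Proof of Proposition~\ref{prop:pe}}\label{app:pe}

\begin{proposition*}[Restatement of Proposition~\ref{prop:pe}]
There is an algorithm with guarantee $B(n,p)=170\sqrt{dn\log(2Nn/p)}$.
\end{proposition*}

\begin{proof}
We use phased elimination \cite{book}. To avoid rounding a fractional design, we choose the pulls by maximizing a determinant and use the classical exchange argument \cite{fedorov,madan}.

\smallskip
\emph{Algorithm.} Put $\beta=\log(2Nn/p)\ge\log2$. The phases have lengths $k=2d,4d,8d,\dots$, and play stops after $n$ rounds. All arms are active at first. In a phase of length $k$, pull $k$ active arms, with repetitions allowed, whose features $x_1,\dots,x_k$ maximize the determinant of $V=I+\sum_ix_ix_i^\top$. From the rewards $y_i=\adot{x_i,\thetas}+\zeta_i$, compute $\hat\theta=V^{-1}\sum_ix_iy_i$. With $w=6\sqrt{d\beta/k}$, deactivate each arm whose estimate $\adot{x,\hat\theta}$ is more than $2w$ below the largest estimate of an active arm.

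\smallskip
\emph{Design.} Since $\sum_i\|x_i\|_{V^{-1}}^2=\operatorname{tr}(I-V^{-1})\le d$, some $i$ has $\tau:=\|x_i\|_{V^{-1}}^2\le d/k\le1/2$. Let $W=V-x_ix_i^\top$, so that $I\preceq W\preceq V$ and $\det W=(1-\tau)\det V$. For any active feature $x$, maximality gives
\[
\det V\ge\det(W+xx^\top)=\big(1+\|x\|_{W^{-1}}^2\big)\det W\ge\big(1+\|x\|_{V^{-1}}^2\big)(1-\tau)\det V.
\]
Hence $\|x\|_{V^{-1}}^2\le\tau/(1-\tau)\le2d/k$.

\smallskip
\emph{Estimation.} For such an $x$,
\[
\adot{x,\hat\theta-\thetas}=\sum_i(x^\top V^{-1}x_i)\,\zeta_i-x^\top V^{-1}\thetas.
\]
The last term has absolute value at most $\|x\|_{V^{-1}}\le\sqrt{2d/k}$. The weights in the sum are fixed when the phase starts, and their squares add up to $x^\top V^{-1}(V-I)V^{-1}x\le2d/k$. The sum is therefore $\sqrt{6d/k}$-subgaussian, and it exceeds $\sqrt{12d\beta/k}$ in absolute value with probability at most $2e^{-\beta}=p/(Nn)$. Note that $\sqrt{12d\beta/k}+\sqrt{2d/k}\le w$. So, with probability at least $1-p$, every active arm is estimated to within $w$ in every completed phase.

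\smallskip
\emph{Regret.} On this event an optimal arm stays active, and each arm that survives a phase of length $k$ has gap at most $4w$. The next phase then costs at most $2k\cdot4w=48\sqrt{d\beta k}$. The first phase costs at most $2\min(n,2d)\le2\sqrt{2dn}$. Completed phases have $k\le n$, so the regret is at most
\[
2\sqrt{2dn}+\frac{48\sqrt{d\beta n}}{1-2^{-1/2}}\le170\sqrt{dn\beta}.\qedhere
\]
\end{proof}

\end{document}
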